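# Tight Hyperparameter Scaling Laws for Normalized SGD, signSGD and Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling rules for learning rate, momentum and batch size are often obtained by minimizing a convergence bound. Shulgin et al. (2026) did this for methods based on the Linear Minimization Oracle (LMO), and asked whether looseness of the bound affects the predictions. We determine the worst-case risk of these methods as a function of learning rate, momentum, batch size and horizon, up to universal constants. For a zero-initialized buffer, the risk is the geometric mean of the usual bound and of the best such bound over all shorter momentum memories, truncated at the trivial level. The upper bound holds in every norm. The matching lower bound holds for normalized SGD, signSGD and Muon with independent mini-batch samples. Both allow heavy-tailed noise. It follows that the known joint scaling rules are necessary as well as sufficient for the optimal rate. Away from the optimum, the usual bound can be polynomially loose. In particular, contrary to what it predicts, one learning rate is optimal up to a constant for all momenta at once.

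## 1 Introduction

Large training runs are too expensive to tune directly, so their hyperparameters are extrapolated from small runs. Optimization theory offers a recipe for this: write a convergence bound as a function of the hyperparameters and follow its minimizer as the token budget $T$ grows. Shulgin et al. [1] applied the recipe to Kovalev's bound [2] for LMO methods [3], a family containing normalized SGD, signSGD [4] and Muon [5]. They obtained power laws for fixed momentum, for fixed batch size and for joint tuning, each with rate $T^{-1/4}$.

These laws describe the minimizers of a proxy. The tuned rate is known to be optimal [6–9], but this does not identify the hyperparameters that attain it, or the loss incurred by other choices. For that one needs matching upper and lower bounds at each choice of hyperparameters. We prove such bounds.

**(i)** We give a closed formula for the worst-case risk (Theorem 1). With step size $\eta$, momentum $1-\alpha$, batch size $b$ and $K$ steps, the term $\eta/\alpha$ of the proxy is not sharp. Under bounded variance its correct replacement is
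$$\alpha^{-1/2}\big(K^{-1/2}+\eta+\eta^{2/3}b^{-1/6}\big).$$
There are schedules for which the proxy is of order one while the risk is of order $T^{-1/8}$.

**(ii)** For given momentum and batch size, we find the whole window of near-optimal learning rates (Theorem 2). The choice $\eta\propto\min\{bT^{-3/4},\,b^{1/2}T^{-1/2}\}$ lies in the window for every momentum. Up to constants, no other choice does.

**(iii)** Under joint tuning, the rate $T^{-1/4}$ is attained if and only if $b\lesssim T^{1/2}$, $\alpha\asymp bT^{-1/2}$ and $\eta\asymp bT^{-3/4}$ (Theorem 3). We also give the cost of every deviation from this rule.

**A note on scope.** Our statements concern the worst case over smooth non-convex problems of arbitrary dimension, and they hold up to constant factors. They do not improve the tuned exponent $1/4$, which is optimal.

## 2 Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_\star$, and let $\rho$ be the least constant with $\|\cdot\|_\star\le\rho\|\cdot\|_2$. Fix $L,\Delta,S>0$ and $p\in(1,2]$. An *instance* is a function $f$, a point $x^0$ and an oracle $g(x,\zeta)$ such that, for all $x,y$:

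1. $\mathbb E\,g(x,\zeta)=\nabla f(x)$ and $\mathbb E\|g(x,\zeta)-\nabla f(x)\|_2^p\le\sigma^p$, where $\rho\sigma\le S$;
2. $\|\nabla f(x)-\nabla f(y)\|_\star\le L\|x-y\|$;
3. $f(x^0)-\inf f\le\Delta$.

The setting of [1] is $p=2$. We write $q=1-1/p$ and $G=\sqrt{L\Delta}$.

**Optimizers.** Let $g_b^k$ be the average of $b$ fresh independent oracle answers at $x^k$. For $\eta>0$, $\alpha\in(0,1]$ and $\beta=1-\alpha$, the LMO method is
$$m^{k+1}=\beta m^k+\alpha g_b^k,\qquad x^{k+1}=x^k-\eta u^{k+1},\qquad u^{k+1}\in\arg\max_{\|u\|\le1}\langle m^{k+1},u\rangle. \tag{1}$$
Ties may be broken by any rule that uses only the past. The Euclidean, $\ell_\infty$ and spectral norms give normalized SGD, signSGD and Muon. We consider *zero* initialization $m^0=0$, as in standard implementations, and *matched* initialization $m^0=g_b^0$, as in [1]. A run of $K$ steps uses $T=bK$ samples.

**Convergence bounds.** For $a\in(0,1]$, put
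$$P(a)=\frac{\Delta}{\eta K}+S\Big(\frac ab\Big)^{q}+\frac{L\eta}{a}. \tag{2}$$
For $p=2$ and matched initialization, [2, Theorem 2] bounds $\min_{1\le k\le K}\mathbb E\|\nabla f(x^k)\|_\star$ by a constant times $P(\alpha)+S/(\alpha\sqrt b\,K)$. This is the proxy minimized in [1]. Its last term is called the burn-in term.

**Worst-case risk.** For each of the three optimizers, define
$$\mathcal R=\min\Big\{G,\ \sup\ \frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x^k)\|_\star\Big\},$$
where the supremum is over all dimensions and instances. Define $\mathcal R^{\min}\le\mathcal R$ in the same way, with the minimum over $k$ in place of the average. Since $\|\nabla f(x^0)\|_\star\le\sqrt2\,G$, the truncation only affects values that are achievable, up to a constant, without training.

## 3 Derivation of Tight Scaling Laws

### 3.1 The worst-case risk

Define
$$\mu=\min_{\alpha\le a\le1}P(a),\qquad \Phi=\sqrt{\mu\,P(\alpha)},\qquad s=Sb^{-q}.$$
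Thus $\mu$ is the best value of the proxy over all momenta not exceeding the one in use, and $\Phi\le P(\alpha)$.

**Theorem 1 (Worst-case risk for all hyperparameters).** There is a universal $c>0$ such that the following holds for all $\eta>0$, $\alpha\in(0,1]$ and integers $b,K\ge1$.

1. *(Upper bound.)* In every norm, under zero initialization, every instance satisfies
$$\min\Big\{G,\ \frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x^k)\|_\star\Big\}\le154\,\Phi .$$
Under matched initialization, the same holds after adding $(G+s)/(\alpha K)$ to $P$.

2. *(Lower bound.)* For normalized SGD, signSGD and Muon, under either initialization, $\mathcal R\ge c\min\{G,\Phi\}$. For signSGD and Muon, also $\mathcal R^{\min}\ge c\min\{G,\Phi\}$.

The two parts are proved in Appendices B.1 and B.2. Under zero initialization they give
$$\boxed{\ \mathcal R\asymp\min\{G,\Phi\}\ }$$
with no restriction on the hyperparameters. Under matched initialization they give the same conclusion whenever $G+s\lesssim\alpha K\mu$. This holds if $L\eta/\alpha\lesssim G^2/(G+s)$. It also holds if $L\eta/\alpha\lesssim G$ and $\alpha^{1+q}K\gtrsim1$. For $p=2$, the latter conditions cover the large-horizon regime of [1] wherever its proxy is informative.

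With $\kappa=1/(2+2q)$, evaluating the minimum (Appendix B.3) gives
$$\Phi\asymp\frac{\Delta}{\eta K}+S\Big(\frac\alpha b\Big)^{q}+\frac1{\sqrt\alpha}\left(\sqrt{\frac{L\Delta}{K}}+L\eta+s^{\kappa}(L\eta)^{1-\kappa}\right), \tag{3}$$
again with universal constants. For $p=2$ we have $\kappa=1/3$. For example, if $p=2$, $b=1$ and $\eta=\alpha=T^{-3/4}$, then the proxy is of order one, while $\mathcal R\asymp T^{-1/8}$ under either initialization.

**Why a geometric mean appears.** The usual analysis pays for the lag between the buffer and the gradient at every step. We instead use an energy balance to show that the buffer has average norm $O(\mu)$, whatever the lag. By smoothness, a gradient of norm $\gamma$ persists for about $\gamma/(L\eta)$ steps. If this is shorter than the memory $1/\alpha$, it moves the buffer by about $\alpha\gamma^2/(L\eta)$. Comparing the two gives $\gamma^2\lesssim\mu L\eta/\alpha$.

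### 3.2 Optimal tuning

In asymptotic statements, $L,\Delta,S,p$ are fixed, $T\to\infty$, and $(\eta,\alpha,b)$ are arbitrary functions of $T$. Set
$$\varepsilon_T=S^{\frac1{1+2q}}\Big(\frac{L\Delta}T\Big)^{\frac q{1+2q}},\qquad b_T=\frac{T\varepsilon_T^2}{L\Delta}.$$
For $p=2$, these scale as $\varepsilon_T\propto T^{-1/4}$ and $b_T\propto T^{1/2}$. The results below are proved in Appendix B.3. They hold for all three optimizers, and also with $\mathcal R^{\min}$ in place of $\mathcal R$ for signSGD and Muon.

We first tune the learning rate alone.

**Theorem 2 (Given momentum and batch size).** Use zero initialization. Let $\nu=S(\alpha/b)^q$ and $R_0=\nu+G\sqrt{b/(\alpha T)}$.

1. *(Learning-rate window.)* If $R_0\to0$, then $\inf_\eta\mathcal R\asymp R_0$, and $\mathcal R\lesssim R_0$ if and only if
$$\frac{\Delta b}{TR_0}\ \lesssim\ \eta\ \lesssim\ \frac{\alpha R_0}{L}\,\min\Big\{\alpha^{-1/2},\ (R_0/\nu)^{\frac1{1+2q}}\Big\}. \tag{4}$$

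2. *(Transfer across momenta.)* The learning rate
$$\eta^\circ=\min\Big\{\frac{\Delta b}{T\varepsilon_T},\ \sqrt{\frac{\Delta b}{LT}}\Big\}$$
has risk at most $C\inf_\eta\mathcal R$ for all $\alpha,b,T$, where $C$ is universal. If $b=o(T)$, any learning rate that is optimal up to a constant for all $\alpha$ simultaneously satisfies $\eta\asymp\eta^\circ$.

Under matched initialization, the value of the infimum in part 1 and the necessity of (4) are unchanged. The sufficiency of (4) and the asymptotic optimality of $\eta^\circ$ hold when the learning rate is $O(\alpha)$.

The proxy yields the window (4) without its last factor. When the second term of $R_0$ dominates, it therefore forces $\eta\propto\sqrt{\alpha b/T}$, the rule in [1, Theorem 2]. In that regime, this rule is only the lower end of the true window.

We next tune all three hyperparameters. Introduce the normalized variables
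$$\bar b=\frac b{b_T},\qquad\bar\alpha=\frac{\alpha}{\bar b},\qquad\bar\eta=\frac{\eta T\varepsilon_T}{\Delta b}.$$

**Theorem 3 (Joint tuning under a token budget).** With universal constants,
$$\frac{\Phi}{\varepsilon_T}\asymp\frac1{\bar\eta}+\bar\alpha^{\,q}+\frac{1+\bar\eta^{\,1-\kappa}+\bar\eta\sqrt{\bar b}}{\sqrt{\bar\alpha}}. \tag{5}$$
Under either initialization, $\inf_{\eta,\alpha,b}\mathcal R\asymp\varepsilon_T\propto T^{-\frac{p-1}{3p-2}}$. A schedule attains this order if and only if
$$b\lesssim T^{\frac p{3p-2}},\qquad\alpha\asymp b\,T^{-\frac p{3p-2}},\qquad\eta\asymp b\,T^{-\frac{2p-1}{3p-2}}. \tag{6}$$

Take $p=2$. At constant momentum, (6) forces $b\asymp T^{1/2}$ and $\eta\asymp T^{-1/4}$. At constant batch size, it forces $\alpha\asymp T^{-1/2}$ and $\eta\asymp T^{-3/4}$. The optimal schedules in Theorems 1 and 2 of [1] are thus required by the algorithm itself.

The schedule $(b,\alpha,\eta)\propto(T^{1/6},T^{-1/3},T^{-7/12})$ of [1, Theorem 3] is one member of the family (6). Its actual risk is within a constant of that of every other member.

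Finally, (3) determines when the method converges at all.

**Corollary 1 (Region of convergence).** For $p=2$ and zero initialization, $\mathcal R\to0$ if and only if
$$\eta K\to\infty,\qquad\alpha K\to\infty,\qquad\frac\alpha b\to0,\qquad\frac{\eta^2}\alpha\to0,\qquad\frac{\eta^4}{b\,\alpha^3}\to0 .$$

At constant batch size, the last two conditions reduce to $\eta=o(\alpha^{3/4})$. The proxy requires $\eta=o(\alpha)$.

## 4 Discussion and Relation to Prior Work

**Tuned complexity.** Cutkosky and Mehta [10] showed that momentum gives normalized SGD the rate $T^{-1/4}$, which is optimal by Arjevani et al. [6]. Liu and Zhou [11] obtained the optimal heavy-tailed rate. Zhang and Lin [7] and Hübler et al. [8] determined the complexity of Muon in spectral geometry.

The closest lower bound is that of Tao et al. [9], who prove that no constant step size and momentum improve on the tuned rate of signSGD and Muon. Their instance has fixed dimension, and uses rotating gradients that cancel in the buffer. Our "swing" in Appendix B.2 relies on the same kind of cancellation, and like them we pass from signSGD to Muon. The main results of these works concern the optimal value over the hyperparameters. Theorem 1 determines the function being optimized, which requires a smaller upper bound as well as a lower bound at each point.

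**Origins of the techniques.** Treating $\|m\|_\star$ as a kinetic energy comes from the Lion-$\mathcal K$ analysis of Chen et al. [12, 13]. We apply this idea over a window of adjustable length, and then use a second window to recover the gradient from the buffer. The bounded interpolation lemma is due to Drori and Shamir [14]. Oracles driven by rare events are standard in lower bounds [6], and skewed noise is a known obstruction to sign methods [15]. The additional mechanism here is a staircase that converts noise into objective value, which then sustains large oscillations. It accounts for the last term of (3).

**Learning rate and batch size.** The rule $\eta^\circ$ is linear in $b$ below $b_T$ and follows a square root above $b_T$. For a single momentum, (4) may contain both linear and square-root rules, so the worst-case order alone does not choose between them. Empirically, Dang et al. [16] find that the best rule for Muon depends on the task. Islamov et al. [17] derive batch-size rules from upper bounds under a Kurdyka–Łojasiewicz condition, which we do not assume.

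**Heavy tails.** The sensitivity analysis in [1] replaces $b^{-1/2}$ by $b^{-q}$ while keeping the factor $\sqrt\alpha$, and suggests that heavy tails favor small batches. Under a $p$-th moment bound, Theorem 1 shows that the noise floor is $S(\alpha/b)^q$. The tuned risk therefore stays flat in $b$ up to $b_T$.

## 5 Conclusion

We determined the worst-case risk of LMO methods as a function of their hyperparameters. The proxy of [1] identifies the correct family of jointly optimal schedules, and no schedule outside this family attains the optimal order. It overstates the cost of combining a large learning rate with a long memory. Once this is corrected, the learning rate can be chosen without knowing the momentum.

**Limitations and future work.** Our constants are not sharp, so we do not rank the members of (6). The hard instances have dimension growing with $K$, and the risk at a fixed model size may be smaller. For normalized SGD, the lower bound concerns the average over iterates rather than the best iterate. Under matched initialization, our bounds need not agree when $G+s\gg\alpha K\mu$. Time-varying schedules, weight decay, Nesterov momentum and inexact orthogonalization are not covered.

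# Appendix

## A Transfer summary

For $p=2$ and zero initialization, start from $\bar\eta=\bar\alpha=1$ and $\bar b\le1$, and change the hyperparameters by a factor $\lambda\ge1$. The table gives the order of the resulting increase, as read from (2) and (5). It applies while $\alpha\le1$ and the risk is below $G$.

| Change | Proxy $P(\alpha)$ | Worst-case risk |
|---|---|---|
| $\eta\to\eta/\lambda$ | $\lambda$ | $\lambda$ |
| $\alpha\to\lambda\alpha$ | $\lambda^{1/2}$ | $\lambda^{1/2}$ |
| $\eta\to\lambda\eta$ | $\lambda$ | $\lambda^{2/3}+\lambda\sqrt{\bar b}$ |
| $\alpha\to\alpha/\lambda$, with $\eta$ unchanged | $\lambda$ | $\lambda^{1/2}$ |
| $\alpha\to\alpha/\lambda$, with $\eta$ retuned | $\lambda^{1/2}$ | $\lambda^{1/2}$ |

## B Proofs

Throughout, let
$$h=L\eta,\qquad D=\frac\Delta{\eta K},\qquad\ell=\frac h\alpha,\qquad\nu=s\alpha^q .$$
Then $P(\alpha)=D+\nu+\ell$ and
$$\mu=D+\min_{1\le w\le1/\alpha}(hw+sw^{-q})\ge D+\nu.$$
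Hence $\max\{\mu,\ell\}\le P(\alpha)\le\mu+\ell$, and
$$\max\{\mu,\sqrt{\mu\ell}\}\le\Phi\le\sqrt2\max\{\mu,\sqrt{\mu\ell}\}. \tag{7}$$

### B.1 The upper bound

If $\alpha K<1$, then $\Phi\ge\sqrt{D\ell}=G/\sqrt{\alpha K}>G$ and there is nothing to prove. Assume $\alpha K\ge1$.

Write $\nabla_k=\nabla f(x^k)$, $M_k=\mathbb E\|m^k\|_\star$ and $G_0=\sqrt2\,G$. Smoothness and the AM–GM inequality give
$$\|\nabla_k\|_\star\le G_0+hk,\qquad wG_0\le\frac\Delta\eta+\frac{hw^2}2\quad(w\ge0). \tag{8}$$

**Step 1: differences of the buffer estimate the gradient.** The von Bahr–Esseen inequality [18] states that real martingale differences satisfy $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$. Projecting onto an independent standard Gaussian vector and averaging extends it to the Euclidean norm. We apply it to the individual samples. For deterministic weights $\lambda_j\ge0$ that sum to one, it gives
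$$\mathbb E\Big\|\sum_j\lambda_j(g_b^j-\nabla_j)\Big\|_\star\le2^{1/p}\,s\,(\max_j\lambda_j)^q. \tag{9}$$

Let $w\in[1,1/\alpha]$ be an integer, so that $w\le K$. Put $\theta_w=1-\beta^w$, which lies in $[\alpha w/2,\alpha w]$. For $k\ge w$,
$$\frac{m^k-\beta^wm^{k-w}}{\theta_w}=\sum_{j=1}^w\frac{\alpha\beta^{j-1}}{\theta_w}\,g_b^{k-j}.$$
The weights sum to one and are at most $2/w$. Since $\|\nabla_k-\nabla_{k-j}\|_\star\le hw$, inequality (9) gives
$$\mathbb E\Big\|\frac{m^k-\beta^wm^{k-w}}{\theta_w}-\nabla_k\Big\|_\star\le E_w:=hw+2sw^{-q}. \tag{10}$$
For $1\le k<w$, the same identity with window $k$ gives $M_k\le M_0+\alpha k(G_0+E_k)$. As $kE_k$ increases with $k$,
$$\frac1{\theta_w}\sum_{k=0}^{w-1}M_k\le\frac{2M_0}\alpha+2w(G_0+E_w). \tag{11}$$

**Step 2: the buffer is small on average.** Smoothness, expanded at $x^k$, gives
$$\langle\nabla_k,u^k\rangle\le\frac{f(x^{k-1})-f(x^k)}\eta+\frac h2 .$$
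We have $\langle m^k,u^k\rangle=\|m^k\|_\star$ and $\langle m^{k-w},u^k\rangle\le\|m^{k-w}\|_\star$. Together with (10), these imply
$$\frac{M_k-\beta^wM_{k-w}}{\theta_w}\le\frac{\mathbb E[f(x^{k-1})-f(x^k)]}\eta+\frac32E_w .$$
Sum over $w\le k\le K$, and let $\Sigma=\sum_{k=0}^KM_k$. The left side sums to at least $\Sigma-\theta_w^{-1}\sum_{k<w}M_k$. On the right side we use
$$\frac{f(x^{w-1})-\inf f}\eta\le\frac\Delta\eta+wG_0+\frac{hw^2}2 .$$
By (11), (8) and $w\le K$,
$$\Sigma\le\frac\Delta\eta+3wG_0+\frac{hw^2}2+\frac{2M_0}\alpha+\frac72KE_w\le\frac{4\Delta}\eta+\frac{2M_0}\alpha+6KE_w .$$

Set $\mu'=\mu$ under zero initialization. Under matched initialization, set $\mu'=\mu+(G+s)/(\alpha K)$, and note that $M_0\le2(G+s)$ by (9).

Let $w_*\in[1,1/\alpha]$ attain the minimum in $\mu$. For real $t\ge1$ we have $E_{\lfloor t\rfloor}\le3(ht+st^{-q})$. Taking $w=\lfloor w_*\rfloor$ therefore gives
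$$\Sigma\le18K\mu'. \tag{12}$$

**Step 3: from the buffer to the gradient.** Let
$$v_*=\min\Big\{\frac1\alpha,\sqrt{\frac{\mu'}{\alpha h}}\Big\},\qquad v=\lfloor v_*\rfloor,\qquad\Psi=\max\{\mu',\sqrt{\mu'\ell}\}.$$
Since $\mu'/(\alpha h)\ge w_*/\alpha\ge w_*^2$, we have $v_*\ge w_*\ge1$. Consequently
$$sv_*^{-q}\le\Psi,\qquad hv_*\le\Psi,\qquad\frac{\mu'}{\alpha v_*}=\Psi,\qquad E_v\le6\Psi.$$
For $k\ge v$, inequality (10) gives $\mathbb E\|\nabla_k\|_\star\le\frac2{\alpha v}(M_k+M_{k-v})+E_v$. For $k<v$, we have $\|\nabla_k\|_\star\le G_0+E_v$. Using (8), (12) and $v\ge v_*/2$,
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla_k\|_\star\le\frac{4\Sigma}{\alpha vK}+E_v+\frac{vG_0}K\le144\Psi+\frac32E_v+D\le154\Psi .$$
By (7), applied with the shifted $P$ in the matched case, this proves Theorem 1(1). ∎

### B.2 The lower bound

We first reduce the three geometries to one Euclidean construction. We then build instances for the terms $D+h$, $\nu$ and $\min\{\ell,\sqrt{\mu\ell}\}$.

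#### Step 1: a common reduction

Let $n$ be the least power of two with $n\ge3K$. Consider a Euclidean instance on $\mathbb R^n$ with $x^0=0$. An *admissible run* follows the recursions for $m^k$ and $x^k$ in (1), with any directions that satisfy
$$\|u^k\|_2\le1,\qquad\|u^k-e\|_2\le\frac{2\|m^k-re\|_1}r \tag{13}$$
for every $r>0$ and every signed coordinate vector $e$. In particular, $m^k=re$ forces $u^k=e$.

A *certificate of level $\gamma$* is a finite list $(f_i,g_i)_{i\le N}$ of such instances, driven by the same samples, with two properties.

- There is a common envelope: $\|g_i(x,\zeta)-\nabla f_i(x)\|_2\le V(\zeta)$ for all $i,x$, where $\mathbb EV^p\le S^p$.
- There are functions $Y_{i,k}$ of the samples such that every admissible run on instance $i$ has $\|\nabla f_i(x^k)\|_\infty\ge Y_{i,k}$, and $\frac1N\sum_i\mathbb EY_{i,k}\ge\gamma$ for each $1\le k\le K$.

**Lemma 1.** A certificate of level $\gamma\le G$ implies $\mathcal R\ge\gamma$ for normalized SGD, and $\mathcal R^{\min}\ge\gamma$ for signSGD and Muon.

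*Proof.* For nonzero $a,a'$,
$$\Big\|\frac a{\|a\|_2}-\frac{a'}{\|a'\|_2}\Big\|_2\le\frac{2\|a-a'\|_2}{\|a'\|_2}.$$
If $m^k=0$, the right side of the second condition in (13) equals $2$. So runs of normalized SGD are admissible, and some instance in the list has average gradient norm at least $\gamma$.

For signSGD, let $H$ be an $n\times n$ Hadamard matrix and $A=H/n$. Then $AH^\top=I$, and
$$\|Ay\|_2\le\|y\|_\infty,\qquad\|a\|_\infty\le\|A^\top a\|_1\le\sqrt n\,\|A^\top a\|_2=\|a\|_2 .$$
On $\mathbb R^{Nn}$, define
$$\tilde f(y_1,\dots,y_N)=\frac1N\sum_if_i(Ay_i),\qquad\tilde g(y,\zeta)=\Big(\frac1NA^\top g_i(Ay_i,\zeta)\Big)_{i\le N}.$$
The function $\tilde f$ is $L$-smooth in $\ell_\infty$ and has initial gap at most $\Delta$. Since $\rho=\sqrt{Nn}$,
$$\rho^2\|\tilde g-\nabla\tilde f\|_2^2=\frac1N\sum_i\|g_i-\nabla f_i\|_2^2\le V^2.$$
So $(\tilde f,\tilde g)$ is an instance.

Block $i$ of its buffer equals $A^\top m_i^k/N$, where $m_i^k$ is the buffer of instance $i$ along the points $x_i^k=Ay_i^k$. If $\|m_i^k-re\|_1<r$, the sign vector of this block is $H^\top e$, which $A$ maps to $e$. Otherwise the second condition in (13) follows from the first. Hence each $(x_i^k)_k$ is an admissible run, and $\|\nabla\tilde f(y^k)\|_1\ge\frac1N\sum_iY_{i,k}$.

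For Muon, use $X\mapsto\tilde f(\operatorname{diag}X)$ on square matrices, with the diagonal oracle. Smoothness is preserved because $\|\operatorname{diag}X\|_\infty\le\|X\|_{\rm op}$, and $\rho$ is unchanged. Gradients and buffers are diagonal, so their nuclear norms are $\ell_1$ norms. The diagonal of any spectral LMO solution is then an $\ell_\infty$ LMO solution. Thus $\operatorname{diag}X^k$ is a run of signSGD. ∎

The next lemma lets us check the initial gap only at finitely many points. We include a proof for completeness.

**Lemma 2 (Drori and Shamir [14, Appendix A.1]).** Let $F$ be $L$-smooth on Euclidean space, and let $\mathcal X$ be a finite nonempty set. There is an $L$-smooth $f$ with the same values and gradients as $F$ on $\mathcal X$, and
$$\inf f\ge F_*:=\min_{y\in\mathcal X}\Big(F(y)-\frac{\|\nabla F(y)\|_2^2}{2L}\Big).$$

*Proof.* Let $Q_y(x)=F(y)+\langle\nabla F(y),x-y\rangle+\frac L2\|x-y\|_2^2$, so that $Q_y\ge\max\{F,F_*\}$. Write $Q_y(x)+\frac L2\|x\|_2^2=L\|x-a_y\|_2^2+c_y$. The largest convex function below all these quadratics is
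$$\Lambda(x)=\min_\lambda\Big\{L\Big\|x-\sum_y\lambda_ya_y\Big\|_2^2+\sum_y\lambda_yc_y\Big\},$$
where $\lambda$ ranges over probability vectors. This is a Moreau envelope, so it is convex and $2L$-smooth. Hence $f=\Lambda-\frac L2\|\cdot\|_2^2$ is $L$-smooth.

Both $F+\frac L2\|\cdot\|_2^2$ and $F_*+\frac L2\|\cdot\|_2^2$ are convex and lie below the quadratics. Therefore $\max\{F,F_*\}\le f\le Q_y$ for every $y\in\mathcal X$, which gives all the claims. ∎

#### Step 2: two one-dimensional instances

In this step, functions and oracles involve only the first coordinate, denoted $t$.

**Lemma 3.** There is a certificate of level $\gamma=\min\{G,(D+h)/4\}$.

*Proof.* Let $F(0)=0$ and $F'(t)=-\gamma+L\operatorname{dist}(t,\eta\mathbb Z)$. For $0\le k\le K$,
$$F'(k\eta)=-\gamma,\qquad F(k\eta)=-k\eta(\gamma-h/4)\ge-\Delta/4 .$$
As $\gamma^2/(2L)\le\Delta/2$, Lemma 2 applied to these points gives a function with initial gap at most $\Delta$. With exact gradients the buffer stays negative, so every admissible run is at $k\eta$ after $k$ steps. ∎

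**Lemma 4.** There is a certificate of level $\gamma/2$, where $\gamma=\min\{G,\nu/64\}$.

*Proof.* Let $f(t)=\gamma t+\frac L2\min\{t,0\}^2$, whose initial gap is $\gamma^2/(2L)\le\Delta$. Put $\pi=\alpha/(256b)$, let $\zeta\sim\mathrm{Bernoulli}(\pi)$, and define
$$g(t,\zeta)=f'(t)+2\gamma(\zeta/\pi-1).$$
The noise is centered. Its $L^p$ norm is at most $4\gamma\pi^{-q}\le64\gamma(b/\alpha)^q\le S$.

Let $J_j$ count the ones in batch $j$, and let $\mathcal E$ be the event that $\sum_{j<k}J_j\le\alpha k/128$ for all $1\le k\le K$. The running means of the $J_j$ form a nonnegative reverse martingale with mean $\alpha/256$. Doob's maximal inequality gives $\mathbb P(\mathcal E)\ge1/2$.

On $\mathcal E$, we show by induction that the first coordinate stays nonnegative. Suppose this holds at all times before $l$. Note that $J_0=0$ on $\mathcal E$. For $1\le k\le l$,
$$m^k=\gamma\Big(-c_k+512\sum_{j<k}\beta^{k-1-j}J_j\Big),$$
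where $c_k=1-\beta^k$ under zero initialization and $c_k=1$ under matched initialization.

If $m^k\ge0$, then some $J_j$ with $j<k$ is positive. This forces $\alpha k\ge128$, and so $c_k\ge1/2$. Taking square roots, and using that the $J_j$ are integers, gives
$$\mathbf 1\{m^k\ge0\}\le32\sum_{j<k}\beta^{(k-1-j)/2}J_j .$$
Since $1-\sqrt\beta\ge\alpha/2$, the number of such $k\le l$ is at most $\frac{64}\alpha\sum_{j<l}J_j\le l/2$. These steps move left by at most $\eta$, and all other steps move right by $\eta$. This completes the induction. We may therefore take $Y_{1,k}=\gamma\mathbf 1_{\mathcal E}$. ∎

#### Step 3: sustained oscillations

**Lemma 5.** Let $W\ge1$ be an integer with
$$\alpha W\le\frac18,\qquad hW\le\frac G4,\qquad\omega:=\alpha hW^2\le\frac\mu6 .$$
Then there is a certificate of level $\gamma/4000$, where $\gamma=hW$.

*Proof.* We build an ideal trajectory that repeatedly crosses a valley whose slopes are of order $\gamma$. Each crossing lowers the objective by at most $\eta W\omega$. We then construct an oracle that makes every admissible run follow this trajectory with probability at least one half.

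**(a) Two cases.** *Case I* is $\omega\le D+h/2$. No large noise is needed here, and we set $B=0$ and $\zeta_1=0$.

*Case II* is $\omega>D+h/2$. Set $w=\lceil\alpha W^2\rceil$, so that $1\le w\le W\le1/\alpha$. Then $D+hw\le D+h+\omega\le3\omega$, while $6\omega\le\mu\le D+hw+sw^{-q}$. Therefore
$$\omega\le hw\le sw^{-q}. \tag{14}$$
Let $\zeta_1$ take each of the values $\pm1$ with probability $1/(4bw)$, and the value $0$ otherwise. Put $B=bhw^2/4$. By (14),
$$\|B\zeta_1\|_{L^p}\le\tfrac14hw(bw)^q\le S/4 .$$
Let $Z_k$ be the sum of the $b$ copies of $\zeta_1$ in batch $k$. In Case II,
$$\mathbb E|Z_k|\le\frac1{2w},\qquad\mathbb P(Z_k\ne0)\ge\frac1{2w}\Big(1-\frac1{2bw}\Big)^{b-1}\ge\frac1{4w}. \tag{15}$$

**(b) Three moves.** Suppose $a_0=0$ and $|a_{i+1}-a_i|\le h/2$ for all $i$. Define an even function $\phi$ with $\phi(0)=0$ as follows. On $[0,\infty)$, its derivative is the piecewise linear function with value $a_i$ at $i\eta$, plus $\frac L2\operatorname{dist}(\cdot,\eta\mathbb Z)$. Then $\phi$ is $L$-smooth, and
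$$\phi'(i\eta)=a_i,\qquad\phi(i\eta)=\eta\sum_{j=1}^i\Big(\frac{a_{j-1}+a_j}2+\frac h8\Big). \tag{16}$$

A *move* travels outward from $0$ along one coordinate, in steps of length $\eta$. Let $r_i$ be the outward component of the negative buffer used at its $i$-th step. With no noise after the first step, $r_{i+1}=\beta r_i-\alpha a_i$. We take $a_i=\beta^it_i$ with $t_0=0$, which gives
$$r_{i+1}=\beta^i\Big(r_1-\alpha\sum_{j\le i}t_j\Big). \tag{17}$$
We use three types of move.

- *Idle.* Here $t_i=0$ and $r_1=0$. The length is $1$.
- *Swing.* Here $t_i=-\frac h4\operatorname{dist}(i,2W\mathbb Z)$ for $i\le2W$, $t_i=\frac h4\operatorname{dist}(i,2W\mathbb Z)$ for $2W\le i\le4W$, and $t_i=0$ afterwards. We have $r_1=0$. The length is $4W$.
- *Climb* (Case II only). Here $t_i=\frac h4\operatorname{dist}(i-1,2w\mathbb Z)$ for $i\ge1$. A climb that starts at time $k$ has $r_1=\alpha hw^2|Z_k|/4$ and length $2w|Z_k|+1$. It is *successful* if $Z_k\ne0$.

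For all three types, $|a_i|\le\gamma/4$ and $|a_{i+1}-a_i|\le\frac h4(1+\alpha W)\le h/2$.

Each triangle in the sequence $(t_i)$ has absolute sum $hW^2/4$ for a swing and $hw^2/4$ for a climb. By (17), a move of length $l$ therefore has $r_1,\dots,r_l\ge0$ and $r_l=a_l=0$. A climb also has $r_i>0$ for $i<l$. In particular, a finished move leaves zero buffer and zero gradient in its coordinate.

We record three further facts. They follow from (16) and from $1-\beta^i\le4\alpha W\le1/2$ for $i\le4W$.

- **(F1)** A swing has $\sum_{i=1}^{4W}|a_i|\ge hW^2/4$.
- **(F2)** A swing has $\phi(i\eta)\ge-\eta hW^2/4=-\gamma^2/(4L)$ at every step. Since $\sum_it_i=0$, we have $\sum_ia_i=-\sum_i(1-\beta^i)t_i\ge-W\omega$. So its final value is at least $-\eta W(\omega-h/2)$.
- **(F3)** Idle moves and climbs never decrease $\phi$. A successful climb increases it by at least $\eta hw^2/8$.

**(c) The ideal trajectory.** Give each pair (start time in $\{0,\dots,K-1\}$, type of move) its own coordinate of $\mathbb R^n$. Let $F$ be the sum of the corresponding functions $\phi$. It is separable, hence $L$-smooth.

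Fix a *delay* $j\in\{1,\dots,K\}$. The trajectory makes $j$ idle moves and then repeats *cycles*. In Case I, a cycle is one swing. In Case II, a cycle is one swing followed by pairs (climb, idle move), repeated until $\lceil8W/w\rceil$ climbs have succeeded.

Formally, $\hat x^0=\hat m^0=0$ and
$$\hat m^{k+1}=\beta\hat m^k+\alpha\Big(\nabla F(\hat x^k)-\frac BbZ_k\,c^k\Big),\qquad
\hat x^{k+1}=\hat x^k+\eta\begin{cases}-\hat m^{k+1}/\|\hat m^{k+1}\|_2,&\hat m^{k+1}\ne0,\\ z^{k+1},&\hat m^{k+1}=0.\end{cases}$$
The noise direction $c^k$ and the default direction $z^{k+1}$ are chosen as follows.

- Suppose $k=0$, or the last step finished an idle move or a swing. The path so far determines the type of the next move. Let $z^{k+1}$ be the coordinate vector of that move. Let $c^k=z^{k+1}$ if it is a climb, and $c^k=0$ otherwise.
- Suppose the last step was step $i$ of a climb, with $i\equiv1\pmod{2w}$. Let $z^{k+1}$ be the coordinate vector of $(k,\text{idle})$, and let $c^k=0$.
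- In all other cases, let $z^{k+1}$ be the direction of the last step, and let $c^k=0$.

By (17), these rules produce the moves described above. In particular, under the second rule the climb continues if its buffer is nonzero, and otherwise ends and is followed by an idle move. Every $\hat m^k$ is a multiple of a coordinate vector.

The nonzero coordinates of $\hat x^k$ record the start time, type, direction and current length of every move made so far. Thus the point $\hat x^k$ determines $k$ and the preceding path, and hence $c^k$, $z^k$ and $z^{k+1}$.

Let $\mathcal X\subset\eta\mathbb Z^n$ be the finite set of possible values of $\hat x^0,\dots,\hat x^K$. We bound $F$ from below on $\mathcal X$.

- In Case I there are at most $K/(4W)$ completed swings. By (F2), they lower $F$ by at most $\eta KD/4=\Delta/4$ in total.
- In Case II, the climbs of a completed cycle raise $F$ by at least $\eta Whw\ge\eta W\omega$, by (F3) and (14). So completed cycles do not lower $F$.

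The current cycle lowers $F$ by at most $\gamma^2/(4L)$. At most one gradient coordinate is nonzero at any point of $\mathcal X$. Hence, on $\mathcal X$,
$$F-\frac{\|\nabla F\|_2^2}{2L}\ge-\frac\Delta4-\frac{\gamma^2}{4L}-\frac{\gamma^2}{32L}\ge-\Delta .$$
Lemma 2 gives an $L$-smooth $f_j$, with initial gap at most $\Delta$, that agrees with $F$ to first order on $\mathcal X$.

**(d) An unbiased oracle that enforces the trajectory.** Let $r_{\min}$ be the least nonzero value of $\|\hat m^k\|_2$ over all delays, outcomes and $k\le K$, or $1$ if there is none. For small $\delta>0$, put $\delta'=2K\eta\delta/r_{\min}$. We require $\delta'<\eta/2$, so that the closed balls of radius $\delta'$ around the points of $\mathcal X$ are disjoint.

Set $z^0=0$ under zero initialization and $z^0=z^1$ under matched initialization. Let $\zeta_2\sim\mathrm{Bernoulli}(\pi)$ be independent of $\zeta_1$, where $\pi=1/(2bK)$, and let $\zeta=(\zeta_1,\zeta_2)$. On the ball around a possible value of $\hat x^k$ with $k<K$, define
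$$\psi(x)=\nabla f_j(\hat x^k)-\nabla f_j(x)-\frac\delta\alpha\big(z^{k+1}-\beta z^k\big),$$
$$g_j(x,\zeta)=\nabla f_j(x)-B\zeta_1c^k+(1-\zeta_2/\pi)\,\psi(x).$$
Elsewhere, let $g_j=\nabla f_j$.

By (c), the oracle is a function of $x$ and $\zeta$ only. It is unbiased. Its noise is bounded by
$$V=B|\zeta_1|+\frac{L\delta'+2\delta/\alpha}\pi,$$
which does not depend on $j$ and has $L^p$ norm at most $S$ for small $\delta$.

Let $\mathcal E$ be the event that all $bK$ copies of $\zeta_2$ vanish. It has probability at least $1/2$ and is independent of the ideal trajectory. We claim that on $\mathcal E$, every admissible run satisfies
$$m^k=\hat m^k-\delta z^k,\qquad\|x^k-\hat x^k\|_2\le\frac{2k\eta\delta}{r_{\min}}\qquad(0\le k\le K). \tag{18}$$
For $k=0$ this is clear under zero initialization. Under matched initialization it holds because the first move is idle, so that $g_b^0=-\delta z^1$.

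Suppose (18) holds at $k<K$. Then $x^k$ lies in the ball around $\hat x^k$, and
$$g_b^k=\nabla F(\hat x^k)-\frac BbZ_kc^k-\frac\delta\alpha\big(z^{k+1}-\beta z^k\big).$$
This gives the identity for $m^{k+1}$. If $\hat m^{k+1}=0$, then (13) forces $u^{k+1}=-z^{k+1}$, which is the ideal step. Otherwise, (13) places $u^{k+1}$ within $2\delta/r_{\min}$ of $\hat m^{k+1}/\|\hat m^{k+1}\|_2$. This proves (18). We may therefore take
$$Y_{j,k}=\mathbf 1_{\mathcal E}\,\big(\|\nabla F(\hat x^k)\|_\infty-L\delta'\big)_+ .$$

**(e) Averaging over the delay.** Continue the sequence of cycles beyond time $K$. Each climb uses a fresh batch, so the cycle lengths are independent copies of a variable $\tau\ge4W$. By (15), a pair (climb, idle move) has mean length at most $3$, and a success takes at most $4w$ pairs on average. In Case II, Wald's identity gives
$$\mathbb E\tau\le4W+12w\lceil8W/w\rceil\le112W.$$
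In Case I we have $\tau=4W$, so the bound $112W$ holds there too.

Give delay $j$ the weight $\vartheta_j=\mathbb P(\tau\ge j)/\mathbb E\tau$, as in a stationary renewal process. These weights sum to at most one. Let $U(i)$ be the probability that a renewal process started at $0$, with increments distributed as $\tau$, visits $i$. Conditioning on its last visit before time $t\ge1$ shows that
$$\sum_{j=1}^t\mathbb P(\tau\ge j)\,U(t-j)=1.$$
So the weighted probability that a swing starts at time $t$ equals $1/\mathbb E\tau$, for each $1\le t\le K$.

Fix $4W<k\le K$. The events that a swing starts at time $k-i$, for $1\le i\le4W$, are disjoint. On the $i$-th of them, $\|\nabla F(\hat x^k)\|_\infty=|a_i|$. By (F1),
$$\sum_{j=1}^K\vartheta_j\,\mathbb EY_{j,k}\ge\frac12\Big(\frac{hW^2/4}{112W}-L\delta'\Big)=\frac12\Big(\frac\gamma{448}-L\delta'\Big).$$

For $k\le4W$, we use the function $\frac L2\big(x_1-\sqrt{2\Delta/L}\big)^2$ with exact gradients. Along every admissible run, its gradient norm at these times is at least $\sqrt2\,G-4hW\ge\gamma$.

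Choose an integer $N_0$ such that $\lfloor N_0\vartheta_j\rfloor\ge N_0\vartheta_j/2$ for all $j\le K$. List $\lfloor N_0\vartheta_j\rfloor$ copies of each $(f_j,g_j)$, and fill the list to length $2N_0$ with copies of the quadratic. The level is at least $\gamma/2$ for $k\le4W$, and at least $\frac18(\gamma/448-L\delta')$ afterwards. For small $\delta$, both exceed $\gamma/4000$. ∎

#### Step 4: combining the instances

If $\mu\le\ell$, then $\max\{\mu,\sqrt{\mu\ell}\}=\min\{\ell,\sqrt{\mu\ell}\}$. If $\mu>\ell$, this maximum equals $\mu\le D+\nu+\ell$, and the minimum equals $\ell$. With $\Gamma=\min\{G,\ell,\sqrt{\mu\ell}\}$, inequality (7) therefore gives
$$\min\{G,\Phi\}\le\sqrt2\,\big(\min\{G,D\}+\min\{G,\nu\}+\Gamma\big).$$
Lemmas 3 and 4 give certificates for the first two terms, up to universal constants.

If $\Gamma<8h$, then $\Gamma\le8\min\{G,h\}$, and Lemma 3 covers the third term as well. Otherwise, $W=\lfloor\Gamma/(8h)\rfloor$ satisfies
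$$\frac\Gamma{16}\le hW\le\frac\Gamma8,\qquad\alpha W\le\frac18,\qquad\alpha hW^2=\frac{(hW)^2}\ell\le\frac\mu{64},$$
so Lemma 5 applies. Applying Lemma 1 to the certificate of highest level proves Theorem 1(2). ∎

### B.3 The scaling laws

**Proof of (3).** For $1\le w\le1/\alpha$, the quantity $hw+sw^{-q}$ is at least $h$ and at least $\nu$. It is also at least
$$(hw)^{1-2\kappa}(sw^{-q})^{2\kappa}=s^{2\kappa}h^{1-2\kappa}=\nu^{2\kappa}\ell^{1-2\kappa}.$$
Take $w=(s/h)^{2\kappa}$, clipped to $[1,1/\alpha]$. At this point the quantity is at most twice the largest of these three lower bounds. Hence
$$\mu\asymp D+h+\nu+\nu^{2\kappa}\ell^{1-2\kappa}.$$
Substitute this in (7). We have $h\le\sqrt{h\ell}$. The terms $\sqrt{\nu\ell}$ and $\nu^{2\kappa}\ell^{1-2\kappa}$ are weighted geometric means of $\nu$ and $\nu^\kappa\ell^{1-\kappa}$. Dropping these three dominated terms leaves
$$\Phi\asymp D+\nu+\sqrt{D\ell}+\ell\sqrt\alpha+\nu^\kappa\ell^{1-\kappa}, \tag{19}$$
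which is (3). Corollary 1 follows by requiring each term to tend to zero. ∎

For matched initialization, note that the added term in Theorem 1 is
$$\frac{G+s}{\alpha K}=D\cdot\frac{\ell\,(G+s)}{G^2}. \tag{20}$$
Since $s\le S$, this is $O(D)$ along any schedule with $\eta=O(\alpha)$. Along such schedules, both initializations have $\mathcal R\asymp\min\{G,\Phi\}$.

**Proof of Theorem 3.** The definitions give $Sb_T^{-q}=\varepsilon_T$, and so
$$D=\frac{\varepsilon_T}{\bar\eta},\qquad\nu=\varepsilon_T\bar\alpha^{\,q},\qquad\ell=\varepsilon_T\frac{\bar\eta}{\bar\alpha},\qquad\alpha=\bar\alpha\bar b .$$
Substituting in (19), and using $q\kappa-(1-\kappa)=-1/2$, yields (5).

The right side of (5) is at least $\bar\alpha^{\,q}+\bar\alpha^{-1/2}\ge1$. It is bounded if and only if $\bar\alpha\asymp1$, $\bar\eta\asymp1$ and $\bar b\lesssim1$. These are the conditions (6), and for large $T$ they can be met with $b=1$.

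Because $\varepsilon_T\to0$, the truncation at $G$ plays no role. Necessity follows from the lower bound of Theorem 1. Along (6) we have $\ell\asymp\varepsilon_T\to0$, so sufficiency follows from the upper bound and (20). ∎

**Proof of Theorem 2.** The terms of (19) that do not depend on $\eta$ sum to $\nu+\sqrt{D\ell}=R_0$. At $\eta=\alpha R_0/L$ we have $\ell=R_0$, and each of the other three terms is at most $R_0$. Hence $\inf_\eta\Phi\asymp R_0$, with universal constants.

Those three terms are $O(R_0)$ if and only if
$$D\lesssim R_0,\qquad\ell\lesssim R_0/\sqrt\alpha,\qquad\ell\lesssim R_0(R_0/\nu)^{\kappa/(1-\kappa)}.$$
Since $\kappa/(1-\kappa)=1/(1+2q)$, these are the conditions (4). Part 1 now follows from Theorem 1.

For part 2, note that $R_0=\varepsilon_T(\bar\alpha^{\,q}+\bar\alpha^{-1/2})$, and that $\eta^\circ$ corresponds to $\bar\eta=\min\{1,\bar b^{-1/2}\}$. At this value, the numerator of the last term of (5) is at most $3$. Also $\bar\alpha\bar b=\alpha\le1$, so
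$$\frac1{\bar\eta}=\max\{1,\sqrt{\bar b}\}\le\bar\alpha^{\,q}+\bar\alpha^{-1/2}.$$
Thus $\Phi\lesssim R_0$ at $\eta^\circ$ for every $\alpha$, with a universal constant. Theorem 1 gives the first claim.

For uniqueness, take $\alpha=\min\{1,\bar b\}$, so that $\bar\alpha=\min\{1,1/\bar b\}$. Then
$$R_0\asymp\varepsilon_T\bar\alpha^{-1/2}=\max\{\varepsilon_T,\,G\sqrt{b/T}\}\to0.$$
By (5), optimality at this momentum forces
$$\frac1{\bar\eta}\lesssim\max\{1,\sqrt{\bar b}\}\qquad\text{and}\qquad\bar\eta^{\,1-\kappa}+\bar\eta\sqrt{\bar b}\lesssim1 .$$
Together these give $\eta\asymp\eta^\circ$.

The statements about matched initialization after Theorem 2 follow from (20), since the lower bound of Theorem 1 holds without restriction. ∎
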